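# Density of Kernels with a Multiresolution Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang characterized the kernels whose reproducing kernel Hilbert space has a multiresolution analysis by three conditions on a feature map, one of which is the existence of a Riesz basis. We determine the uniform closure of this class among bounded continuous kernels, for every homeomorphism $\gamma$ of a locally compact metric space and every normalization constant $\lambda>1$. Apart from separability and a weak decay condition, both necessary, the only requirement is that $\lambda K(\gamma(x),\gamma(y))-K(x,y)$ be a kernel. The approximating kernel and its wavelet-like kernel can be made to generate orthogonal bases over a common sampling set. For translation invariant kernels vanishing at infinity, the approximation preserves translation invariance, and the kernels with a multiresolution analysis are residual among those satisfying the requirement. In particular, a Gaussian kernel on $\mathbb{R}^d$, which is never refinable, is a uniform limit of kernels with an orthogonal dyadic multiresolution analysis exactly when $\lambda\ge 2^d$.

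**Keywords:** refinable kernels, wavelet-like reproducing kernels, multiresolution analysis, translation invariant kernels, Riesz bases, Baire category

## 1. Introduction

The aim of this paper is to determine which kernels can be turned, by an arbitrarily small uniform correction, into kernels whose reproducing kernel Hilbert space (RKHS) has a multiresolution analysis. This notion was introduced by Xu and Zhang (2007) as a counterpart of multiresolution analysis of $L^2(\mathbb{R})$ (Daubechies, 1992; Mallat, 1989).

The question arises from learning with a kernel $K$ on an input space $X$. Regularization in the RKHS $\mathcal{H}_K$ produces a predictor that is a finite combination of the functions $K(\cdot,x)$ (Kimeldorf and Wahba, 1971). A uniformly small change of $K$ hardly affects such a function. We are therefore free to replace $K$ by a nearby kernel whose RKHS has a better multiscale structure.

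Throughout, $X$ is a locally compact metric space, $\gamma$ is a homeomorphism of $X$ with iterates $\gamma_n$, $n\in\mathbb{Z}$, and $\lambda>1$ is fixed. An arbitrary bijection of an arbitrary set is covered by taking the discrete metric. We write $\mathbb{Z}_+:=\mathbb{N}\cup\{0\}$, and for a function $Q$ on $X\times X$ we set

$$Q_n(x,y):=\lambda^nQ(\gamma_n(x),\gamma_n(y)),\quad n\in\mathbb{Z}. \tag{1}$$

A kernel $K$ is $\gamma$-*refinable* if $\mathcal{H}_K$ is isometrically contained in $\mathcal{H}_{K_1}$, and $G:=K_1-K$ is then its *wavelet-like kernel*. A nonzero space $\mathcal{H}_K$ has a *multiresolution analysis* if $K$ is $\gamma$-refinable, $\bigcap_{n\in\mathbb{N}}\mathcal{H}_{K_{-n}}=\{0\}$, and $K_{\mathcal{Z}}:=\{K(\cdot,z):z\in\mathcal{Z}\}$ is a Riesz basis for $\mathcal{H}_K$ for some countable *sampling set* $\mathcal{Z}$. A Riesz basis means the image of an orthonormal basis under a bounded invertible operator. We call the multiresolution analysis *orthogonal* if, in addition, $G_{\mathcal{Z}}$ is a Riesz basis for $\mathcal{H}_G$ and both bases are orthogonal.

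The characterizations in Xu and Zhang (2007) culminate in their Theorem 22, which translates the three requirements into conditions on a feature map. The existence of a Riesz basis remains one of these conditions, and for $\mathcal{H}_G$ only a frame is obtained. The conditions are hard to meet. For the dilation $x\to2x$ on $\mathbb{R}^d$, Gaussian kernels are not refinable. Moreover, if a translation invariant kernel has a spectral density continuous at the origin, then a multiresolution analysis with $\mathcal{Z}=\mathbb{Z}^d$ forces $\lambda=2^d$ and a density that is a multiple of a characteristic function (Corollary 25 and Theorem 31 there).

Later work extended the refinability criterion to arbitrary pairs of kernels and to operator-valued kernels (Xu and Zhang, 2009; Zhang et al., 2012). Tian (2026) studied the increasing sequences of kernels generated by inequalities such as $K_1\ge K$. For translation invariant kernels, the basis condition asks for a Riesz basis of exponentials. Such bases can fail to exist (Kozma et al., 2023), even on a ball (Ortega-Cerdà, 2026; Wan, 2026), while certain singular measures have orthonormal ones (Jorgensen and Pedersen, 1998; Lai et al., 2026). To our knowledge, the size of the class described by Theorem 22 has not been determined.

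We show that, up to an arbitrarily small correction, the hypotheses of that theorem can be replaced by much weaker ones and its conclusion can be strengthened. By Theorem 8, a bounded continuous kernel $K$ is a uniform limit of continuous kernels with a multiresolution analysis if and only if $K_1-K$ is a kernel, $\mathcal{H}_K$ is separable, and $K$ decays along one suitable sequence. The multiresolution analyses can then be chosen orthogonal. For translation invariant kernels vanishing at infinity, the correction preserves translation invariance and any finite set of values (Theorem 10). For a generic such kernel no correction is needed, so that positivity of $K_1-K$ implies all three conditions of Theorem 22 (Theorem 11).

Several ideas in the proofs come from elsewhere. The feature map in Section 2 is the classical model of a contraction inside a backward shift (Sz.-Nagy and Foias, 1970). Completeness is obtained from small correlations whose squares are not summable, as in Temlyakov (2000) and Müller and Tomilov (2019). In the translation invariant case our corrections form a generalized Riesz product (Zygmund, 1959). Keeping a Fourier transform uniformly close by moving successive corrections far apart, and combining this with Baire category, are familiar from the construction of singular measures (Körner, 2003). The difficulty here is to maintain exact orthogonality and positivity while controlling infinitely many scales.

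There are six sections. Section 2 gives sufficient and necessary conditions in terms of the wavelet-like kernel, and Section 3 develops the correction procedure. We apply it to general kernels in Section 4 and to translation invariant kernels in Section 5. Section 6 discusses learning and the limits of the results.

## 2. Kernels Generated by a Wavelet-like Kernel

In this section we rebuild a bounded kernel from the difference $K_1-K$ and reduce a multiresolution analysis to finite dimensional conditions. A *feature map* for $K$ is a map $\Phi$ into a Hilbert space with $K(x,y)=(\Phi(x),\Phi(y))$. It is *minimal* if its range spans a dense subspace. We start from the following result.

**Theorem 1** (Xu and Zhang, 2007, Theorem 22) *Let $\Phi:X\to\mathcal{V}$ be a minimal feature map for a kernel $K\ne0$. Then $\mathcal{H}_K$ has a multiresolution analysis exactly when the following conditions hold:*

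*(1) $\lambda^{-1/2}\Phi\circ\gamma_{-1}=T\Phi$ for a bounded operator $T$ with $T^*$ isometric;*

*(2) $T^nu\to0$ for all $u\in\mathcal{V}$;*

*(3) $\Phi(\mathcal{Z})$ is a Riesz basis for $\mathcal{V}$ for some countable $\mathcal{Z}\subseteq X$.*

We also use Theorems 1, 8 and 13 of that paper. The map $f\to\lambda^{n/2}f\circ\gamma_n$ is unitary from $\mathcal{H}_K$ onto $\mathcal{H}_{K_n}$. If $K$ is $\gamma$-refinable, then $G=K_1-K$ is a kernel and $\mathcal{H}_{K_{n+1}}=\mathcal{H}_{K_n}\oplus\mathcal{H}_{G_n}$. Finally, for a minimal feature map, $K_{\mathcal{Z}}$ is a Riesz basis if and only if $\Phi(\mathcal{Z})$ is.

We write $K[F]:=[K(y,v):y,v\in F]$ and $d_K(x,y):=\|K(\cdot,x)-K(\cdot,y)\|_{\mathcal{H}_K}$. The space $\mathcal{H}_K$ is separable if and only if $X$ has a countable $d_K$-dense subset. For a bounded function $Q$ on $X\times X$, put $\mathcal{P}Q:=\sum_{n\in\mathbb{N}}Q_{-n}$. Since $\lambda>1$,

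$$\|\mathcal{P}Q\|_\infty\le\frac{\|Q\|_\infty}{\lambda-1},\qquad(\mathcal{P}Q)_1-\mathcal{P}Q=Q=\mathcal{P}(Q_1-Q). \tag{2}$$

Let $G$ be a bounded kernel with a minimal feature map $\Theta:X\to\mathcal{W}$. Then $K:=\mathcal{P}G$ has the feature map

$$\Phi(x):=\left[\lambda^{-n/2}\Theta(\gamma_{-n}(x)):n\in\mathbb{N}\right]\in\ell^2(\mathbb{N},\mathcal{W}), \tag{3}$$

which need not be minimal.

For a finite set $F\subseteq X$, $p\in\mathbb{Z}_+$ and $x\in X$, we define a number $\rho(G,F,p,x)$. If $p=0$, it is the squared distance from $\Theta(x)$ to $\operatorname{span}\Theta(F)$. If $p\ge1$, it is the squared distance to $\operatorname{span}\Phi(F)$ from the vector obtained by replacing all components of $\Phi(x)$ except the $p$-th by zero.

Let $Q:=G$ if $p=0$ and $Q:=K$ if $p\ge1$. When $Q[F]$ is nonsingular, the normal equations give

$$\rho(G,F,p,x)=G_{-p}(x,x)-\sum_{y\in F}c_yG_{-p}(y,x),\quad\text{where}\quad\sum_{y\in F}c_yQ(y,v)=G_{-p}(x,v),\ \ v\in F. \tag{4}$$

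Thus $\rho(G,F,p,x)$ depends only on the values of $G$ and $K$ at pairs of points of $F\cup\gamma_{-p}(F\cup\{x\})$, and it depends on them continuously.

**Proposition 2** *Let $G\neq0$ be a bounded kernel, $K:=\mathcal{P}G$, and $X_0$ a $d_G$-dense set with $\gamma(X_0)=X_0$. Let $\mathcal{Z}$ be a countable set such that $G[\mathcal{Z}]$ and $K[\mathcal{Z}]$ are bounded invertible operators on $\ell^2(\mathcal{Z})$. Suppose that*

$$\inf\{\rho(G,F,p,x):F\subseteq\mathcal{Z}\text{ finite}\}=0,\quad p\in\mathbb{Z}_+,\ x\in X_0.$$

*Then $\mathcal{H}_K$ has a multiresolution analysis with wavelet-like kernel $G$, and $K_{\mathcal{Z}}$, $G_{\mathcal{Z}}$ are Riesz bases for $\mathcal{H}_K$, $\mathcal{H}_G$.*

**Proof** The case $p=0$ shows that $\Theta(\mathcal{Z})$ is complete in $\mathcal{W}$. The cases $p\ge1$ show that $\overline{\operatorname{span}}\,\Phi(\mathcal{Z})$ contains every vector with a single nonzero component, so $\Phi(\mathcal{Z})$ is complete in $\ell^2(\mathbb{N},\mathcal{W})$. By the hypothesis on their Gram matrices, both families are Riesz bases. In particular, $\Phi$ is minimal.

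Let $T$ be the backward shift, $(Tu)_n:=u_{n+1}$. By (3), $T\Phi=\lambda^{-1/2}\Phi\circ\gamma_{-1}$. Also $T^*$ is isometric and $T^nu\to0$ for all $u$. The result follows from Theorem 1 and (2). ■

We turn to necessary conditions. A sequence $s_l\in X$ is called *escaping* if it eventually leaves every compact set and, for each $n\in\mathbb{N}$, $\gamma_n(s_l)\ne s_l$ for all large $l$.

The closure of a countable subset of $X$ is a separable locally compact metric space. It therefore has an *exhaustion*, that is, an increasing sequence of compact sets $C_l$ such that each of its compact subsets lies in some $C_l$.

**Proposition 3** *Let a bounded kernel $K$ be a uniform limit of continuous kernels whose RKHSs have a multiresolution analysis. Then $K_1-K$ is a kernel, $\mathcal{H}_K$ is separable, and there is an escaping sequence with $K(s_l,y)\to0$ for all $y\in X$.*

**Proof** Let $K^{(l)}$ be such kernels, with sampling sets $\mathcal{Z}_l$ and $\|K-K^{(l)}\|_\infty\le1/l$. Each $K^{(l)}_1-K^{(l)}$ is a kernel, and hence so is $K_1-K$. Each $d_{K^{(l)}}$ admits a countable dense set, and $d_K^2\le d_{K^{(l)}}^2+4/l$. The union $\{x_i:i\in\mathbb{N}\}$ of these sets is thus $d_K$-dense, so $\mathcal{H}_K$ is separable.

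Fix $l$ and put $\mathcal{H}:=\mathcal{H}_{K^{(l)}}$. This space is infinite dimensional, since otherwise all its dilated subspaces would coincide with it. We claim that for each $q\in\mathbb{N}$, infinitely many $z\in\mathcal{Z}_l$ satisfy $\gamma_q(z)\ne z$.

By refinability, $f\circ\gamma_{-q}\in\mathcal{H}$ and $\|f\circ\gamma_{-q}\|=\lambda^{q/2}\|f\|$ for $f\in\mathcal{H}$. So the operator $f\to f\circ\gamma_{-q}-f$ is injective on $\mathcal{H}$. Functions in its range vanish at the fixed points of $\gamma_q$ and are determined by their values on $\mathcal{Z}_l$. If the claim failed, this range would be finite dimensional, a contradiction.

A Riesz basis is uniformly separated and $x\to K^{(l)}(\cdot,x)$ is continuous. Hence $\mathcal{Z}_l$ has finitely many points in each compact set. Also $\sum_{z\in\mathcal{Z}_l}|K^{(l)}(z,x_i)|^2<\infty$ for each $i$. Let $C_l$ be an exhaustion of the closure of $\bigcup_l\mathcal{Z}_l$. We may then choose $s_l\in\mathcal{Z}_l\setminus C_l$ with $\gamma_{l!}(s_l)\ne s_l$ and $|K^{(l)}(s_l,x_i)|\le1/l$ for $i\le l$.

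This sequence is escaping, and $K(s_l,x_i)\to0$ for each $i$. The inequality $|K(s_l,y)-K(s_l,x_i)|\le\|K\|_\infty^{1/2}d_K(y,x_i)$ extends the limit to all $y\in X$. ■

## 3. A Correction Procedure

We now construct kernels satisfying the hypotheses of Proposition 2 by adding one sampling point at a time. The construction will be used twice, so we first isolate what it needs.

For a function $E$ on $X\times X$ let $E^*(u,v):=\overline{E(v,u)}$. For a bounded kernel $G$ and a function $\Delta=\Delta^*$, set

$$\|\Delta\|_G:=\inf\{c\ge0:\ cG+\Delta\text{ and }cG-\Delta\text{ are kernels}\}.$$

If $\Theta$ is a minimal feature map for $G$, this number is finite exactly when $\Delta(u,v)=(M\Theta(u),\Theta(v))$ for a bounded self-adjoint operator $M$, and it then equals $\|M\|$. Consequently,

$$\|\Delta\|_\infty\le\|\Delta\|_G\|G\|_\infty. \tag{5}$$

If $\|\Delta\|_G<1$, then both $G+\Delta$ and $2G-(G+\Delta)$ are kernels.

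Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{C}$. We fix a countably infinite set $S\subseteq X$. The notation $z\to\infty$ means that $z$ runs through an enumeration of $S$. We also fix $\sigma>0$ and a bounded $\mathbb{F}$-valued kernel $G^\circ$ with $G^\circ(w,w)\ge\sigma$ for $w\in S\cup\gamma_{-1}(S)$. Finally, we fix a rule assigning to each $\mathbb{F}$-valued kernel $G$ and $y,w\in X$ a function $E^G_{y,w}:X\times X\to\mathbb{F}$. Its purpose is to copy row $y$ of $G$ to row $w$.

Let $\mathcal{M}(G)$ be the real linear span of the functions $aE^G_{y,w}+(aE^G_{y,w})^*$, where $a\in\mathbb{F}$ and $y,w\in X$. Let $\mathcal{G}$ consist of the kernels obtained from $G^\circ$ by finitely many replacements of $G$ by $G+\Delta$, with $\Delta\in\mathcal{M}(G)$ and $\|\Delta\|_G<1$.

In this section we assume the following for all $G,\tilde G\in\mathcal{G}$, $y,u,v,w\in X$, $m,n\in\mathbb{Z}_+$ and $a\in\mathbb{F}$. Here $E^z:=E^G_{y,\gamma_{-n}(z)}$, and limits are taken as $z\to\infty$.

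**(H1)** $\|E^G_{y,w}\|_\infty\le\|G\|_\infty$, the norm $\|\cdot\|_G$ is finite on $\mathcal{M}(G)$, and

$$\limsup\|aE^z+(aE^z)^*\|_G\le2|a|\,(1+\|G\|_\infty/\sigma)^{1/2}.$$

**(H2)** $G(\gamma_{-n}(z),v)\to0$ and $E^z(u,v)\to0$.

**(H3)** $E^z(\gamma_{-m}(z),v)\to\delta_{m,n}G(y,v)$ and $E^z(v,\gamma_{-m}(z))\to0$.

**(H4)** The pointwise product $(\tilde G-G^\circ)E^z$ tends to zero uniformly.

We call $G\in\mathcal{G}$ *admissible* if $\|G-G^\circ\|_\infty<\sigma/2$, and we set

$$\beta:=\frac{\sigma}{2\lambda},\qquad b:=\frac{\lambda(\|G^\circ\|_\infty+\sigma)}{\lambda-1},\qquad\kappa:=2(1+b/\sigma)^{1/2}.$$

If $G$ is admissible and $Q\in\{G,\mathcal{P}G\}$, then

$$\|Q\|_\infty\le b\quad\text{and}\quad Q(z,z)\ge\beta,\ \ z\in S. \tag{6}$$

Two points $y,v$ are *orthogonal for* $G$ if $G(y,v)=\mathcal{P}G(y,v)=0$. A finite set $F\subseteq S$, possibly empty, is *dominant for* $G$ if

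$$Q(v,v)-\sum_{y\in F\setminus\{v\}}|Q(y,v)|\ge\beta,\quad v\in F,\ \ Q\in\{G,\mathcal{P}G\}.$$

In that case the triangle inequality gives, for both choices of $Q$,

$$\sum_{v\in F}\Big|\sum_{y\in F}a_yQ(y,v)\Big|\ge\beta\|\mathbf{a}\|_1,\quad\mathbf{a}=[a_y:y\in F]\in\mathbb{C}^F. \tag{7}$$

The first lemma makes a new point orthogonal to the old ones while giving it a prescribed small correlation with the vector to be approximated.

**Lemma 4** *Let $G$ be admissible, $F$ dominant for $G$, $Y\subseteq X$ finite, $p\in\mathbb{Z}_+$, $x\in X$ and $\tau>0$. Suppose that $\rho:=\rho(G,F,p,x)>0$, and put $L:=\sum_{v\in F}|G_{-p}(x,v)|$. Let $N\ge\max\{p,1\}$ be an integer with*

$$|F|^2\lambda^{-N}\le\frac{\rho\beta^2}{8b^3}. \tag{8}$$

*Then for all but finitely many $z\in S$ there is $\Delta^z\in\mathcal{M}(G)$ such that:*

*(1) $\Delta^z$ and $\mathcal{P}\Delta^z$ vanish on $Y\times Y$;*

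*(2) $(G+\Delta^z)(z,v)=\mathcal{P}(G+\Delta^z)(z,v)=0$ for $v\in F$;*

*(3) $\tau\rho/2\le|(G+\Delta^z)_{-p}(z,x)|\le2\tau\rho$;*

*(4) $\limsup_{z\to\infty}\|\Delta^z\|_G\le\kappa\tau(1+2NL/\beta)$, and $\|(\tilde G-G^\circ)\Delta^z\|_\infty\to0$ for each $\tilde G\in\mathcal{G}$.*

**Proof** Put $K:=\mathcal{P}G$. Let $R$ send $\Delta\in\mathcal{M}(G)$ to the pair of restrictions of $\Delta$ and $\mathcal{P}\Delta$ to $Y\times Y$. The range of $R$ is finite dimensional. Choose a real linear right inverse $R^+$ on this range and put $\Pi:=I-R^+R$, so that $R\Pi=0$. For $n\in\mathbb{Z}_+$, $y\in X$ and $a\in\mathbb{F}$ define

$$H^z(n,y,a):=\Pi\big(aE+(aE)^*\big),\quad\text{where }E:=E^G_{\gamma_{-n}(y),\gamma_{-n}(z)}.$$

By (H1), (H2) and dominated convergence, $R(aE+(aE)^*)\to0$. As $R^+$ is defined on a finite dimensional space, the term subtracted by $\Pi$ tends to zero in $\|\cdot\|_G$, and by (5) also uniformly. Hence (H3) gives

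$$[H^z(n,y,a)]_{-m}(z,v)\to\delta_{m,n}\,a\,G_{-n}(y,v),\quad m\in\mathbb{Z}_+,\ v\in X. \tag{9}$$

By (H2), $G_{-m}(z,v)\to0$ as well. These quantities are $O(\lambda^{-m})$ uniformly in $z$, so the limits may be summed over $m$.

We look for $\Delta^z$ in the form

$$\Delta^z=H^z(p,x,\tau)-\sum_{y\in F}H^z(0,y,a_y)-\sum_{y\in F}\sum_{n=1}^NH^z(n,y,a'_y),\quad\mathbf{a},\mathbf{a}'\in\mathbb{F}^F. \tag{10}$$

Every such function has property (1). Property (2) is a square system of real linear equations for $(\mathbf{a},\mathbf{a}')$. By (9) and the identity $\sum_{n=1}^NG_{-n}=K-K_{-N}$, its coefficients and right hand side converge to those of the system

$$\sum_{y\in F}a_yG(y,v)=\tau\delta_{p,0}G(x,v),\qquad\sum_{y\in F}a'_y(K-K_{-N})(y,v)=\tau(1-\delta_{p,0})G_{-p}(x,v),\quad v\in F. \tag{11}$$

We have $\|K_{-N}\|_\infty\le b\lambda^{-N}$. Since $\rho,\beta\le b$, condition (8) gives $|F|b\lambda^{-N}\le\beta/2$. Thus (7) holds for $K-K_{-N}$ with $\beta/2$ in place of $\beta$. The system (11) is therefore nonsingular, and its solution satisfies

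$$\|\mathbf{a}\|_1+\|\mathbf{a}'\|_1\le2\tau L/\beta. \tag{12}$$

It follows that the system expressing property (2) has a unique solution for all but finitely many $z$, and that this solution converges to the solution of (11). We use it in (10). From now on $\mathbf{a},\mathbf{a}'$ denote the solution of (11).

The sum of the moduli of the coefficients in (10) tends to $\tau+\|\mathbf{a}\|_1+N\|\mathbf{a}'\|_1$. With (H1) and (12), this proves the first part of property (4). The second part follows from (H4), which also holds for $(E^z)^*$ because $\tilde G-G^\circ$ is hermitian.

It remains to prove property (3). Let $\mathbf{c}=[c_y:y\in F]$ be as in Equation (4). If $p=0$, then $\mathbf{a}=\tau\mathbf{c}$, and (9) shows that $(G+\Delta^z)(z,x)\to\tau\rho$. If $p\ge1$, put $\mathbf{e}:=\mathbf{a}'-\tau\mathbf{c}$. Since $p\le N$, (9) gives

$$(G+\Delta^z)_{-p}(z,x)\to\tau G_{-p}(x,x)-\sum_{y\in F}a'_yG_{-p}(y,x)=\tau\rho-\sum_{y\in F}e_yG_{-p}(y,x).$$

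Equations (4) and (11) imply $\sum_ye_yK(y,v)=\sum_ya'_yK_{-N}(y,v)$ for $v\in F$. Using (7), (12), the bound $L\le b|F|$, and (8), we obtain

$$\Big|\sum_{y\in F}e_yG_{-p}(y,x)\Big|\le b\|\mathbf{e}\|_1\le\frac{b^2|F|\lambda^{-N}}{\beta}\|\mathbf{a}'\|_1\le\frac{2\tau b^3|F|^2\lambda^{-N}}{\beta^2}\le\frac{\tau\rho}{4}.$$

In both cases property (3) holds for all but finitely many $z$. ■

We next repeat this step until $\rho$ is small. To preserve positivity, the product $\tau NL$ must stay small. To reduce $\rho$, the sum of the squares $\tau^2$ must diverge. Step sizes of order $(j\log j)^{-1/2}$ meet both demands.

**Proposition 5** *Let $G$ be admissible, $F$ dominant for $G$, $Y\subseteq X$ finite, $p\in\mathbb{Z}_+$, $x\in X$ and $\eta>0$. Then there are an admissible $\tilde G$ and a finite set $\tilde F$ with $F\subseteq\tilde F\subseteq S$ such that:*

*(1) $\|\tilde G-G\|_\infty<\eta$, and $\tilde G=G$ and $\mathcal{P}\tilde G=\mathcal{P}G$ on $(Y\cup F)\times(Y\cup F)$;*

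*(2) each point of $\tilde F\setminus F$ is orthogonal for $\tilde G$ to all other points of $\tilde F$;*

*(3) $\rho(\tilde G,\tilde F,p,x)<\eta$.*

**Proof** We may decrease $\eta$ so that $\eta+\|G-G^\circ\|_\infty\le\sigma/2$. Then every kernel of $\mathcal{G}$ at distance less than $\eta$ from $G$ is admissible. By (6), properties (1) and (2) imply that $\tilde F$ is dominant for $\tilde G$.

Let $\tau_j:=c_0(j\log j)^{-1/2}$ for $j\ge2$, where $c_0\in(0,1]$ is to be chosen. Starting with $(G^{(2)},F_2):=(G,F)$, we shall construct pairs $(G^{(j)},F_j)$ with properties (1) and (2) such that $|F_j|=|F|+j-2$ and

$$L_j:=\sum_{v\in F_j}|G^{(j)}_{-p}(x,v)|\le L_2+2b\sum_{i=2}^{j-1}\tau_i. \tag{13}$$

Let $N_j$ be the least integer $N\ge\max\{p,1\}$ with $(|F|+j-2)^2\lambda^{-N}\le\eta\beta^2/(8b^3)$. Splitting the sum at $\sqrt j$ shows that $\sum_{i=2}^j(i\log i)^{-1/2}=O((j/\log j)^{1/2})$. Hence there is a constant $C$, independent of $j$ and $c_0$, such that $N_j\le C\log j$ and the right hand side of (13) is at most $C(j/\log j)^{1/2}$. We fix $c_0$ so small that, whenever (13) holds,

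$$\kappa\tau_j\Big(1+\frac{2N_jL_j}{\beta}\Big)\le c_0\kappa\Big(1+\frac{2C^2}{\beta}\Big)<\frac{\eta}{2b}<1. \tag{14}$$

Suppose that $(G^{(j)},F_j)$ has been constructed, and put $\rho_j:=\rho(G^{(j)},F_j,p,x)$. If $\rho_j<\eta$, we are done. Otherwise we apply Lemma 4 to $G^{(j)},F_j,\tau_j,N_j$ and the finite set $Y\cup F_j\cup\gamma_{-p}(F_j\cup\{x\})$.

By (14) and (5), all but finitely many $z$ satisfy $G^{(j)}+\Delta^z\in\mathcal{G}$ and $\|\Delta^z\|_\infty\le\eta/2$. The inequality $|s+t|\le\max\{|s|,|t|\}+|st|^{1/2}$ gives

$$\|G^{(j)}+\Delta^z-G\|_\infty\le\max\{\|G^{(j)}-G\|_\infty,\eta/2\}+\|(G^{(j)}-G)\Delta^z\|_\infty^{1/2}.$$

The maximum is less than $\eta$, and the last term tends to zero by Lemma 4 (4). We can thus choose $z\notin F_j$ for which the left hand side is also less than $\eta$. Set $G^{(j+1)}:=G^{(j)}+\Delta^z$ and $F_{j+1}:=F_j\cup\{z\}$.

Properties (1) and (2) persist by Lemma 4. The terms of $L_j$ are unchanged, and the new term is at most $2\tau_j\rho_j\le2b\tau_j$. So (13) persists too.

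By Equation (4), $\rho(G^{(j+1)},F_j,p,x)=\rho_j$. Since $z$ is orthogonal to the points of $F_j$, the Pythagorean theorem and (6) yield

$$\rho_{j+1}\le\rho_j-\frac{|G^{(j+1)}_{-p}(z,x)|^2}{b}\le\rho_j-\frac{\eta^2\tau_j^2}{4b}.$$

As $\rho_j\ge0$ and $\sum_j\tau_j^2=\infty$, the construction stops after finitely many steps. ■

**Theorem 6** *Suppose that (H1)–(H4) hold and $\mathcal{H}_{G^\circ}$ is separable. Let $\varepsilon>0$ and let $Y\subseteq X$ be finite. Then there is a uniform limit $G'$ of kernels in $\mathcal{G}$ such that $\|G'-G^\circ\|_\infty\le\varepsilon$, $\mathcal{P}G'=\mathcal{P}G^\circ$ on $Y\times Y$, and $\mathcal{H}_{\mathcal{P}G'}$ has an orthogonal multiresolution analysis with a sampling set contained in $S$.*

**Proof** Choose a countable $d_{G^\circ}$-dense set $X_0$ with $\gamma(X_0)=X_0$. Let $(p_i,x_i)$, $i\in\mathbb{N}$, list each element of $\mathbb{Z}_+\times X_0$ infinitely often. Start with $G^{(0)}:=G^\circ$, $F_0:=\emptyset$ and $Y_0:=Y$. For $i\in\mathbb{N}$, apply Proposition 5 to $G^{(i-1)},F_{i-1},Y_{i-1},p_i,x_i$ and $\eta=2^{-i}\varepsilon$. Call the result $(G^{(i)},F_i)$, and put

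$$Y_i:=Y_{i-1}\cup F_i\cup\gamma_{-p_i}(F_i\cup\{x_i\}).$$

The kernels $G^{(i)}$ converge uniformly to a kernel $G'$ within $\varepsilon$ of $G^\circ$. On $Y_i\times Y_i$ we have $G'=G^{(i)}$ and $\mathcal{P}G'=\mathcal{P}G^{(i)}$. Therefore the points of $\mathcal{Z}:=\bigcup_iF_i$ are pairwise orthogonal for $G'$, and $\rho(G',F_i,p_i,x_i)<2^{-i}\varepsilon$. The bounds (6) pass to the limit. So $G'\ne0$, and $G'[\mathcal{Z}]$ and $(\mathcal{P}G')[\mathcal{Z}]$ are diagonal matrices with diagonal entries in $[\beta,b]$.

For each $i$ there is a constant $M_i$ such that $M_iG^\circ-G^{(i)}$ is a kernel. Hence

$$d_{G'}^2\le M_id_{G^\circ}^2+4\|G'-G^{(i)}\|_\infty.$$

This shows that $X_0$ is $d_{G'}$-dense, and Proposition 2 completes the proof. ■

## 4. Characterization of the Uniform Closure

This section proves the converse of Proposition 3. Let $K$ be a bounded continuous kernel with the three properties listed there, and put $G:=K_1-K$. We take $\mathbb{F}=\mathbb{R}$ if $K$ is real and $\mathbb{F}=\mathbb{C}$ otherwise. Since $d_G\le d_{K_1}$, the space $\mathcal{H}_G$ is separable.

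After replacing the escaping sequence $s_l$ by $\gamma_{-1}(s_l)$, we have $K_1(s_l,y)\to0$ for all $y$. The bounded sequence $K_1(\cdot,s_l)$ then tends weakly to zero, so $f(s_l)\to0$ for all $f\in\mathcal{H}_{K_1}$. By (2), $K_1=\sum_{n\ge0}G_{-n}$. Thus $K_1-G_{-n}$ is a kernel, which implies $\mathcal{H}_{G_{-n}}\subseteq\mathcal{H}_{K_1}$ (Aronszajn, 1950). We conclude that

$$G(\gamma_{-n}(s_l),v)\to0,\quad n\in\mathbb{Z}_+,\ v\in X. \tag{15}$$

Let $C_l$ be an exhaustion of the closure of $\{\gamma_{-n}(s_l):n\in\mathbb{Z}_+,\,l\in\mathbb{N}\}$. Passing to a subsequence, we arrange that the $s_l$ are distinct and that $\gamma_{-n}(s_l)\notin C_l$ for $0\le n\le l$. Put

$$S:=\{s_l:l\in\mathbb{N}\},\qquad D:=\{\gamma_{-n}(s_l):l\in\mathbb{N},\ 0\le n\le l\}.$$

The set $D$ has finitely many points in each compact set. Enumerate it as $w_i$, $i\in\mathbb{N}$.

For $w=w_i$, choose an open ball $U_w$ centered at $w$ on which $d_G(\cdot,w)\le1/i$. We take its radius $r_w$ smaller than $1/i$ and than a third of the distance from $w$ to $D\setminus\{w\}$. These balls are disjoint and form a locally finite family. Let $\varphi_w(u):=\max\{0,1-\operatorname{dist}(u,w)/r_w\}$ for $w\in D$, and $\varphi_w:=0$ for $w\notin D$. For any $\sigma>0$, define

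$$G^\circ(u,v):=G(u,v)+\sigma\sum_{w\in D}\varphi_w(u)\varphi_w(v),\qquad E^Q_{y,w}(u,v):=\varphi_w(u)Q(y,v). \tag{16}$$

Then $G^\circ$ is a continuous kernel with a separable RKHS, $\|G^\circ-G\|_\infty\le\sigma$, and $G^\circ(w,w)\ge\sigma$ on $D\supseteq S\cup\gamma_{-1}(S)$. All kernels in the resulting family $\mathcal{G}$ are continuous.

**Lemma 7** *The choices (16) satisfy (H1)–(H4).*

**Proof** Fix $n\in\mathbb{Z}_+$ and write $w=\gamma_{-n}(z)$. As $z\to\infty$, these points are distinct and eventually lie in $D$. Since the balls are disjoint, $\varphi_w(u)=0$ eventually for each fixed $u$. Since the sequence is escaping, $\varphi_w(\gamma_{-m}(z))=\delta_{m,n}$ eventually. This proves (H3) and the second part of (H2).

The first part of (H2), and (H4), follow from the claim that for all $Q\in\mathcal{G}$ and $y\in X$,

$$\sup_{u\in U_w}|Q(u,y)|\to0,\qquad\sup_{u\in U_w,\ v\in X}|(Q-G^\circ)(u,v)|\to0. \tag{17}$$

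For $Q=G^\circ$, this holds by (15) and the choice of the balls. Assume (17) for $Q$, and let $\Delta\in\mathcal{M}(Q)$. Then $\Delta$ is a finite combination of functions $\varphi_{w'}(u)Q(y',v)$ and $Q(u,y')\varphi_{w'}(v)$. On $U_w\times X$, those of the first kind eventually vanish, and those of the second kind tend to zero uniformly. So (17) holds for $Q+\Delta$, and the claim follows by induction.

We turn to (H1), whose first inequality is clear. Let $\Theta$ be a minimal feature map for $Q\in\mathcal{G}$. We show by induction that there are vectors $\xi_w$, $w\in D$, with

$$(\Theta(u),\xi_w)=\varphi_w(u),\ \ u\in X,\qquad\limsup_{i\to\infty}\|\xi_{w_i}\|^2\le1/\sigma. \tag{18}$$

For $Q=G^\circ$, the function $G^\circ(u,v)-\sigma\varphi_w(u)\varphi_w(v)$ is a kernel. Hence $\Theta(u)\to\varphi_w(u)$ extends to a linear functional of norm at most $\sigma^{-1/2}$, which gives (18).

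Assume (18) for $Q$. For $w\in D$, the function $E^Q_{y,w}$ is represented by the rank one operator $(\cdot,\xi_w)\Theta(y)$, whose norm is at most $\|\xi_w\|\|Q\|_\infty^{1/2}$. This proves (H1) for $Q$. It also shows that each $\Delta\in\mathcal{M}(Q)$ is represented by a self-adjoint operator $M$ of finite rank.

If $\|M\|<1$, then $(I+M)^{1/2}\Theta$ is a minimal feature map for $Q+\Delta$. The vectors $(I+M)^{-1/2}\xi_w$ satisfy the identity in (18) for this map. By (18), $\xi_{w_i}$ tends weakly to zero. Since $(I+M)^{-1}-I$ has finite rank,

$$\|(I+M)^{-1/2}\xi_{w_i}\|^2-\|\xi_{w_i}\|^2\to0.$$

Thus (18) holds for $Q+\Delta$. ■

We can now prove the main theorem.

**Theorem 8** *For a bounded continuous kernel $K$ on $X$, the following statements are equivalent:*

*(1) $K$ is a uniform limit of continuous kernels whose RKHSs have a multiresolution analysis.*

*(2) $K$ is a uniform limit of continuous kernels whose RKHSs have an orthogonal multiresolution analysis.*

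*(3) $K_1-K$ is a kernel, $\mathcal{H}_K$ is separable, and there is an escaping sequence $s_l$ with $K(s_l,y)\to0$ for all $y\in X$.*

*If $K$ is real, the kernels in (2) may be chosen real.*

**Proof** Statement (2) implies statement (1), which implies statement (3) by Proposition 3. Assume statement (3) and let $\sigma>0$. By Lemma 7, Theorem 6 applies to (16) with $\varepsilon=\sigma$. It gives a continuous $\mathbb{F}$-valued kernel $G'$ with $\|G'-G\|_\infty\le2\sigma$ such that the RKHS of $K':=\mathcal{P}G'$ has an orthogonal multiresolution analysis. The kernel $K'$ is continuous and $\mathbb{F}$-valued. By Equation (2), $\|K'-K\|_\infty\le2\sigma/(\lambda-1)$, and $\sigma$ is arbitrary. ■

For example, let $\gamma(x)=2x$ on $\mathbb{R}^d$, and let $K$ be bounded and continuous with each $K(\cdot,y)$ vanishing at infinity. The last two conditions in statement (3) are then automatic, and only the positivity of $K_1-K$ remains.

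## 5. Translation Invariant Kernels

The corrections in Section 4 destroy translation invariance. We show here that a different rule $E^G_{y,w}$ preserves it. Let $X=\mathbb{R}^d$ and $\gamma(x)=Ax$ for an invertible real matrix $A$, and put $B:=A^T$. By Bochner's theorem (Bochner, 1959), a continuous translation invariant kernel has the form

$$K(x,y)=k(x-y)=\int_{\mathbb{R}^d}e^{i(x-y,t)}d\mu(t)$$

for a unique finite positive measure $\mu$, its *spectral measure*.

Let $\mathcal{K}$ be the set of such kernels for which $k$ vanishes at infinity, $k(0)=1$, and $K_1-K$ is a kernel. It is a complete metric space under the uniform distance. By (2), it consists of the kernels $\mathcal{P}G$, where $G(x,y)=g(x-y)$ is any kernel with $g\in C_0(\mathbb{R}^d)$ and $g(0)=\lambda-1$.

We use countably infinite sets $S$ such that

$$\lim_{z\to\infty}\|(A^n-I)z\|=\infty,\quad n\in\mathbb{N}. \tag{19}$$

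Such a set exists if $A$ has *infinite order*, that is, $A^n\ne I$ for all $n\in\mathbb{N}$. Indeed, we may take the positive integer multiples of a vector lying outside the null spaces of all $A^n-I$. If no eigenvalue of $A$ is a root of unity, as for an expanding matrix, then every unbounded set contains such an $S$.

**Lemma 9** *Let $K\in\mathcal{K}$ and let $S$ satisfy (19). Then (H1)–(H4) hold for*

$$G^\circ:=K_1-K,\qquad\sigma:=\lambda-1,\qquad E^G_{y,w}(u,v):=G(u+y-w,v).$$

*Each $G\in\mathcal{G}$ has the form $g(x-y)$ with $g\in C_0(\mathbb{R}^d)$, and its spectral measure is absolutely continuous with respect to that of $G^\circ$.*

**Proof** Let $G(x,y)=g(x-y)$ with $g\in C_0(\mathbb{R}^d)$ and spectral measure $\nu$. For $E:=E^G_{y,w}$ we have $E(u,v)=g(u-v+y-w)$ and

$$(aE+(aE)^*)(u,v)=\int_{\mathbb{R}^d}e^{i(u-v,t)}\,2\operatorname{Re}\big(ae^{i(y-w,t)}\big)\,d\nu(t).$$

Thus adding an element of $\mathcal{M}(G)$ adds to $g$ a finite combination of its translates and multiplies $\nu$ by a trigonometric polynomial. The last statement follows by induction. The formula also gives $\|aE+(aE)^*\|_G\le2|a|$, and hence (H1).

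By (19), $\|A^{-n}z\|\to\infty$, which gives (H2). For (H4), note that the product of a fixed function in $C_0(\mathbb{R}^d)$ with $g(\cdot+y-A^{-n}z)$ tends to zero uniformly. The two expressions in (H3) are

$$g\big(y-v+(A^{-m}-A^{-n})z\big)\quad\text{and}\quad g\big(y+v-(A^{-m}+A^{-n})z\big).$$

The first equals $G(y,v)$ if $m=n$ and tends to zero otherwise, by (19). Since $A^{2j}-I=(A^j-I)(A^j+I)$, condition (19) also gives $\|(A^j+I)z\|\to\infty$ for $j\in\mathbb{N}$, and this is clear for $j=0$. So the second expression tends to zero. ■

**Theorem 10** *Let $A$ have infinite order, and let $K(x,y)=k(x-y)$ be a kernel with $k\in C_0(\mathbb{R}^d)$, $k(0)=1$ and spectral measure $\mu$. Then $K$ is a uniform limit of $\gamma$-refinable kernels if and only if $K\in\mathcal{K}$.*

*In that case, for every $\varepsilon>0$, every finite $Y\subseteq\mathbb{R}^d$ and every $S$ satisfying (19), there is $K'\in\mathcal{K}$ such that:*

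*(1) $\|K'-K\|_\infty\le\varepsilon$ and $K'=K$ on $Y\times Y$;*

*(2) $\mathcal{H}_{K'}$ has an orthogonal multiresolution analysis with a sampling set $\mathcal{Z}\subseteq S$;*

*(3) the spectral measure of $K'$ is supported in $\operatorname{supp}\mu$, and $K'$ is real if $K$ is.*

**Proof** The condition that $K_1-K$ be a kernel holds for refinable kernels and passes to uniform limits. This proves necessity.

Let $K\in\mathcal{K}$, and take $\mathbb{F}=\mathbb{R}$ if $K$ is real and $\mathbb{F}=\mathbb{C}$ otherwise. The kernel $G^\circ$ of Lemma 9 is continuous, so its RKHS is separable. Apply Theorem 6 with tolerance $(\lambda-1)\varepsilon$ and the finite set $Y\cup\{0\}$, and put $K':=\mathcal{P}G'$. By Lemma 9, $G'$ is translation invariant and given by a function in $C_0(\mathbb{R}^d)$. Hence $K'\in\mathcal{K}$, it is $\mathbb{F}$-valued, and it has properties (1) and (2).

Let $\nu$ and $\nu'$ be the spectral measures of $G^\circ$ and $G'$. By Lemma 9 and Lévy's continuity theorem, $\nu'$ is a weak limit of measures supported in $\operatorname{supp}\nu$. So $\operatorname{supp}\nu'\subseteq\operatorname{supp}\nu$. Since $K=\mathcal{P}G^\circ$, the support of $\mu$ is the closure of $\bigcup_{n\in\mathbb{N}}B^{-n}\operatorname{supp}\nu$. The same relation holds for $K'$ and $\nu'$, which proves property (3). ■

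To make property (2) explicit, write $K'(x,y)=k'(x-y)$ and set $\psi:=(\lambda-1)^{-1/2}(\lambda k'(A\,\cdot)-k')$. Then both

$$\{k'(\cdot-z):z\in\mathcal{Z}\}\quad\text{and}\quad\{\lambda^{-n/2}\psi(A^{-n}\cdot-z):n\in\mathbb{N},\ z\in\mathcal{Z}\} \tag{20}$$

are orthonormal bases for $\mathcal{H}_{K'}$. One wavelet suffices for every $d$ and every $\lambda>1$.

We next show that a typical kernel in $\mathcal{K}$ needs no correction. A set is *residual* if it contains a countable intersection of dense open sets. In the Banach–Mazur game, two players alternately choose nonempty open sets $\mathcal{U}_1\supseteq\mathcal{V}_1\supseteq\mathcal{U}_2\supseteq\mathcal{V}_2\supseteq\cdots$. A set is residual if and only if the second player can force $\bigcap_i\mathcal{V}_i$ to be contained in it (Kechris, 1995, Theorem 8.33).

**Theorem 11** *Let $S$ satisfy (19). For all $K$ in a residual subset of $\mathcal{K}$, the space $\mathcal{H}_K$ has a multiresolution analysis. Moreover, with $G:=K_1-K$, for every $\theta>0$ there is $\mathcal{Z}\subseteq S$ such that $K_{\mathcal{Z}}$ and $G_{\mathcal{Z}}$ are Riesz bases for $\mathcal{H}_K$ and $\mathcal{H}_G$ and, in the operator norm,*

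$$\|K[\mathcal{Z}]-I\|\le\theta,\qquad\|G[\mathcal{Z}]-(\lambda-1)I\|\le\theta. \tag{21}$$

**Proof** A countable intersection of residual sets is residual, so it suffices to treat one $\theta\le\beta=(\lambda-1)/(2\lambda)$. For a kernel $K\in\mathcal{K}$ we always write $G:=K_1-K$. Call a finite set $F\subseteq S$ *almost orthogonal* for $K$ if

$$\sum_{y,v\in F,\ y\ne v}\big(|K(y,v)|+|G(y,v)|\big)<\theta.$$

The diagonal values $1$ and $\lambda-1$ both exceed $2\beta$, so such a set is dominant for $G$.

Let $X_0$ be a countable dense subset of $\mathbb{R}^d$ with $AX_0=X_0$. Let $(p_i,x_i)$ list each element of $\mathbb{Z}_+\times X_0$ infinitely often, and put $F_0:=\emptyset$. The second player will ensure that a finite set $F_i$ is almost orthogonal for all kernels in $\mathcal{V}_i$.

Given $\mathcal{U}_i$, this player picks $K\in\mathcal{U}_i$ and applies Proposition 5, with the data of Lemma 9 for this $K$, to $G,F_{i-1},\{0\},p_i,x_i$. For small $\eta$, this gives a kernel $\mathcal{P}\tilde G\in\mathcal{U}_i$ and a set $F_i\supseteq F_{i-1}$ that is almost orthogonal for it, with $\rho(\tilde G,F_i,p_i,x_i)<1/i$. The player answers with the set $\mathcal{V}_i$ of all $K\in\mathcal{U}_i$ for which $F_i$ is almost orthogonal and $\rho(G,F_i,p_i,x_i)<1/i$. This set is nonempty, and it is open by Equation (4).

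Let $K\in\bigcap_i\mathcal{V}_i$ and $\mathcal{Z}:=\bigcup_iF_i$. The moduli of the off-diagonal entries of $K[\mathcal{Z}]$ and $G[\mathcal{Z}]$ sum to at most $\theta$. This gives (21) and shows that both matrices are invertible. The set $X_0$ is $d_G$-dense because $G$ is continuous. Proposition 2 now applies. ■

Theorem 10 also identifies all dilations and normalization constants that can occur. In the next statement we allow any $\lambda>0$ in (1).

**Corollary 12** *There is a continuous translation invariant kernel whose RKHS has a multiresolution analysis with respect to $x\to Ax$ and $\lambda$ if and only if $\lambda>1$ and $A$ has infinite order. The kernel can then be chosen real and vanishing at infinity, with an orthogonal multiresolution analysis. If $A$ is expanding, its spectral measure can also be chosen compactly supported.*

**Proof** Let $K$ be such a kernel. The kernel $K_1-K$ has diagonal $(\lambda-1)k(0)$, so $\lambda\ge1$. If $\lambda=1$, then $K_1=K$. If $A^n=I$, then $K_{-jn}$ is a multiple of $K$ for every $j$. In either case the intersection of the nested spaces $\mathcal{H}_{K_{-j}}$ is $\mathcal{H}_K$, which is impossible.

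Conversely, let $G$ have as its spectral measure the uniform measure of mass $\lambda-1$ on the unit ball, and apply Theorem 10 to $\mathcal{P}G$. If $A$ is expanding, the images of this ball under $B^{-n}$, $n\in\mathbb{N}$, have a bounded union. ■

**Corollary 13** *Let $A=2I$, and let $K$ have a spectral probability density $\omega$ that is a bounded nonincreasing function of $\|t\|$, as the Gaussian kernels do. Then $K$ is a uniform limit of translation invariant kernels whose RKHSs have an orthogonal multiresolution analysis if and only if $\lambda\ge2^d$.*

**Proof** By the Riemann–Lebesgue lemma, $k\in C_0(\mathbb{R}^d)$. The function $K_1-K$ is a kernel exactly when $\lambda2^{-d}\omega(t/2)\ge\omega(t)$ almost everywhere. This holds for $\lambda\ge2^d$ by monotonicity. It fails near the origin for $\lambda<2^d$, because $\omega$ has a finite positive limit there. Now use Theorem 10. ■

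We finish by showing that the correction cannot be omitted, and that it must in general produce a singular spectral measure. The next result extends the conclusion $\lambda=2^d$ of Xu and Zhang (2007, Theorem 31) to all sampling sets, with no continuity assumption on the density. The translation argument in its proof is that of Dutkay and Lai (2014); see also Lai (2011).

**Proposition 14** *Let $K$ be a continuous translation invariant kernel such that $\mathcal{H}_K$ has a multiresolution analysis. If $\lambda\ne|\det A|$, then its spectral measure $\mu$ is singular with respect to the Lebesgue measure.*

**Proof** Suppose that the absolutely continuous part of $\mu$ has density $\omega\ne0$, and put $r:=|\det A|/\lambda$. By Xu and Zhang (2009, Theorem 8), the isometric inclusion of $\mathcal{H}_{K_{-1}}$ in $\mathcal{H}_K$ means that the spectral measure of $K_{-1}$ is the restriction of $\mu$ to a Borel set $\Omega$. Comparing absolutely continuous parts gives $r\omega(Bt)=\chi_\Omega(t)\omega(t)$ almost everywhere. Hence

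$$\omega(B^{-n}t)=r^n\omega(t)\quad\text{for all }n\in\mathbb{N}\text{ and almost all }t\text{ with }\omega(t)>0.$$

Choose $a>0$ such that $U:=\{t:a\le\omega(t)<2a\}$ has positive Lebesgue measure. Fix $n$. By Fubini's theorem there is $h$ for which $V:=U\cap(B^{-n}U-h)$ has positive measure. Consider the functions $\chi_V/\omega$ and $\chi_{V+h}/\omega$, redefined as zero on a Lebesgue null set carrying the singular part of $\mu$. Their inner products in $L^2(\mu)$ with any $e^{i(z,\cdot)}$ have equal moduli. The ratio of their squared norms lies between $r^n/2$ and $2r^n$.

The exponentials $e^{i(z,\cdot)}$, $z\in\mathcal{Z}$, form a Riesz basis for $L^2(\mu)$, with frame bounds $\alpha_1\le\alpha_2$ say. So the same ratio lies between $\alpha_1/\alpha_2$ and $\alpha_2/\alpha_1$. Since $n$ is arbitrary, $r=1$. ■

For instance, the kernel with spectral density $\|t\|^s\chi_{[-1,1]^d}(t)$, $s>0$, is refinable for $A=2I$ and $\lambda=2^{s+d}$ (Xu and Zhang, 2007, Corollary 26). By Proposition 14, no sampling set gives it a multiresolution analysis. By Theorem 10, an arbitrarily small correction gives it an orthogonal one with the same $\lambda$.

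## 6. A Discussion of Applications and Conclusions

We illustrate Theorem 10 with regularized least squares. Let $K\in\mathcal{K}$, for example a Gaussian kernel with $A=2I$ and $\lambda=2^d$. Given inputs $Y=\{x_1,\ldots,x_m\}$, outputs $\mathbf{y}\in\mathbb{C}^m$ and a regularization parameter $\alpha>0$, the predictor is

$$f=\sum_{j=1}^mc_jK(\cdot,x_j),\qquad(\alpha I+K[Y])\mathbf{c}=\mathbf{y}.$$

The kernel $K'$ of Theorem 10 satisfies $K'[Y]=K[Y]$. Its predictor $f'$ therefore has the same coefficients, agrees with $f$ on $Y$, and satisfies

$$\|f'-f\|_\infty\le\varepsilon\|\mathbf{c}\|_1\le\varepsilon\sqrt m\,\|\mathbf{y}\|_2/\alpha.$$

The function $f'$ belongs with the same norm to every finer space $\mathcal{H}_{K'_n}$, $n\in\mathbb{N}$, and has exact expansions in the bases (20).

These are existence results. The sampling points are chosen far apart, we have no estimate for their growth, and we do not obtain the nesting $\gamma(\mathcal{Z})\subseteq\mathcal{Z}$. Theorem 8 concerns bounded kernels and $\lambda>1$, and it does not decide whether an individual uncorrected kernel has a Riesz basis.

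Within this range, the uniform closure of the class described by Theorem 1 is determined completely. Refinability relaxes to the positivity of $K_1-K$, the condition on the intersection disappears, and the Riesz basis leaves only separability and decay along one escaping sequence.
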